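# The Cost of Normalization in Nearest Subspace Classification with Missing Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—The nearest subspace classifier is trained on samples scaled to unit norm. If entries are erased after scaling, its decisions can be reproduced from $n$ samples per class once the observation probability satisfies $\delta\gg n^{-1/2}$. We study erasure before scaling, when each norm is known only within a factor $\rho$. Our bounds are worst-case over the training sets and the dimension. They concern two rank-one subspaces with constant eigengap and a complete test sample, and the upper bounds extend to every rank. For fixed $1<\rho<\infty$ and $\delta=n^{-1/\gamma}$ with non-integer $\gamma>2$, the smallest margin that any classifier can resolve is asymptotically of order $((\rho-1)/(\rho+1))^{\lfloor\gamma\rfloor-1}$, so it does not vanish. For all $\rho$, all $\delta\le1/4$ and all small margins, we determine the logarithm of the required training size up to universal constants. With no information on the norms, we find the exact order of the margin for each fixed $\delta<1$. It is $n^{-1/2}$ if and only if $\delta\ge1/2$.**

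***Index Terms*—nearest subspace, missing data, normalization, spatial sign covariance, minimax lower bounds**

## I. Introduction

The nearest subspace classifier (NSC) assigns a test sample to the class whose principal subspace is closest. Scaling the training samples to unit norm gives each of them the same weight. The resulting second moment matrix is the spatial sign covariance of robust statistics [1], [2].

Chi [3] analyzed the NSC in dimension $M$ when each training entry is observed with probability $\delta$. With $n$ samples per class and a constant eigengap, missing training entries perturb the residuals by $O(\delta^{-1}\sqrt{\log M/n})$. That analysis takes the samples to be normalized without loss of generality. However, a sample with missing entries cannot be normalized, because its norm is unobserved.

In this paper, we determine how far the guarantee of [3] extends when each norm is known only within a factor $\rho$. Let $\varepsilon^*$ be the smallest margin at which some classifier reproduces the complete-data NSC decision. We take the worst case over all dimensions and training sets, with two rank-one subspaces, eigengaps at least $1/2$ and a complete test sample. For fixed $\rho$ and $\delta\le1/4$, we obtain three different thresholds.

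| Information on the norms | $\varepsilon^*\to0$ if and only if |
|---|---|
| exact, $\rho=1$ | $\delta\sqrt n\to\infty$ |
| approximate, $1<\rho<\infty$ | $\delta=n^{-o(1)}$ |
| none, $\rho=\infty$ | $\delta\log n\to\infty$ |

Thus an uncertainty of one percent in the norms already rules out every polynomially small $\delta$. The threshold $n^{-1/2}$ becomes the first step of a staircase $n^{-1/2},n^{-1/3},\dots$, and Theorem 1 gives the height of every step up to universal constants. Theorem 2 gives the order of the logarithm of the training size uniformly in $\rho$. Theorem 3 gives the exact rate for $\rho=\infty$ and fixed $\delta<1$. Theorem 4 exhibits an exponential cost in predicting true labels, for subspaces whose rank grows with $1/\delta$.

Later work on incomplete data has refined the estimation of the ordinary second moment and its eigenspaces [4]–[7]. Each entry of that matrix involves at most two coordinates, whereas each entry of the normalized matrix involves all of them. Scale-invariant estimation from incomplete data has been studied under elliptical models [8]. Minimax rates for individual pairwise cosines are known under a bound on the energy of each coordinate [9]. We assume neither condition.

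The closest mathematical precedent is lossy population recovery [10]–[13], in which one estimates the probability of a binary string from erased samples. Polyanskiy, Suresh and Wu [12] found the exponent $\delta/(2-2\delta)$ and the transition at $\delta=1/2$ for that scalar problem, up to logarithmic factors. Lemmas 5 and 10 adapt the conformal map and the extremal function from this line of work. We also use polynomial approximation with moment matching [14], its connection to bounded indistinguishability [15], and the standard device of tensoring dual witnesses [16]. The new elements are the dependence on $\rho$ and a peeling identity that turns scalar estimators into estimators of the normalized matrix with no loss in the dimension.

Section II states the problem and the estimators, and Section III proves the rates. Section IV gives the example with true labels, and Section V concludes.

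*Remark:* We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ are universal, while $c_\delta,C_\delta$ depend only on $\delta$. The relation $\asymp$ means equality up to universal factors. For discrete laws, $\mathrm{TV}$ is total variation distance and $\mathrm H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use $\mathrm H^2/2\le\mathrm{TV}\le\mathrm H$ and the subadditivity of $\mathrm H^2$ over products. For a sequence $G$, put $\nabla G(j)=G(j)-G(j+1)$.

## II. Classification with Uncertain Norms

### A. Problem Formulation

An instance consists of a unit test vector $\mathbf y\in\mathbb R^M$ and two training matrices $\mathbf X_1,\mathbf X_2\in\mathbb R^{M\times n}$ with nonzero columns $\mathbf x_{i,j}$. Define

$$\mathbf U(\mathbf x)=\frac{\mathbf x\mathbf x^\top}{\|\mathbf x\|^2},\qquad \mathbf S_i=\frac1n\sum_{j=1}^n\mathbf U(\mathbf x_{i,j}).\tag{1}$$

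Let $\mathbf P_i$ project onto the $k$ leading eigenvectors of $\mathbf S_i$, and call $\lambda_k(\mathbf S_i)-\lambda_{k+1}(\mathbf S_i)$ the eigengap. The NSC selects the class with the smaller residual $r_i=\|(\mathbf I-\mathbf P_i)\mathbf y\|$. Its margin is $|r_1-r_2|$.

Each training entry is observed independently with known probability $\delta$. A classifier receives $\mathbf y$ together with the positions and values of the observed entries, and it may be randomized. Our lower bounds remain valid if entries of $\mathbf y$ are also erased.

If each norm is known within a factor $\rho$, we can rescale the columns so that $1\le\|\mathbf x_{i,j}\|\le\rho$. By $\rho=\infty$ we mean that the columns are arbitrary nonzero vectors. For finite $\rho$, put

$$q=\frac{\rho-1}{\rho+1}.$$

*Definition 1:* An instance is *admissible* if its columns obey this norm constraint, $k=1$, and both eigengaps are at least $1/2$. The *resolution* $\varepsilon^*(n,\delta,\rho)$ is the infimum of all $\varepsilon$ for which some classifier returns the NSC label with probability at least $2/3$ on every admissible instance of margin at least $\varepsilon$, in every dimension.

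The resolution is nondecreasing in $\rho$. The training model of [3] is the case $\rho=1$.

### B. Algorithm Details

Let $\mathbf z$ be a training sample $\mathbf x$ with its missing entries set to zero. The debiasing map of [3], [4] is

$$\mathcal D(\mathbf A)=\delta^{-2}\big(\mathbf A-(1-\delta)\operatorname{diag}\mathbf A\big).\tag{2}$$

It satisfies $\mathbb E\,\mathcal D(\mathbf z\mathbf z^\top)=\mathbf x\mathbf x^\top$, as well as $\|\mathcal D(\mathbf A)\|\le2\delta^{-2}\|\mathbf A\|$ and $\|\mathcal D(\mathbf A)\|_F\le\delta^{-2}\|\mathbf A\|_F$. We use two estimators $\mathbf Y$ of $\mathbf U(\mathbf x)$.

The *polynomial estimator* applies when $1<\rho<\infty$. Fix an integer $L\ge2$, let $\mathcal T_m$ denote the Chebyshev polynomial of degree $m$, and define coefficients $p_j$ by

$$Q(s)=\frac{\mathcal T_{L-1}\big(\frac{\rho^2+1-2s}{\rho^2-1}\big)}{\mathcal T_{L-1}\big(\frac{\rho^2+1}{\rho^2-1}\big)}=1-\sum_{j=0}^{L-2}p_js^{j+1}.\tag{3}$$

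The estimator has entries

$$Y_{uv}=z_uz_v\sum_{j=0}^{L-2}p_j\sum_{i_1,\dots,i_j}\frac{z_{i_1}^2\cdots z_{i_j}^2}{\delta^{|\{u,v,i_1,\dots,i_j\}|}}.\tag{4}$$

For $L=2$, it is a multiple of the estimator in [3].

The *peeling estimator* deletes coordinates one at a time and renormalizes after each deletion. Given any vector $\mathbf x$, attach to coordinate $i$ an independent exponential clock of rate $x_i^2$, and set that coordinate to zero when its clock rings. Let $\mathbf x(t)$ be the vector at time $t$, and let $R(t)$ count the deletions so far. Let $\mathbf u_m$ be the normalized vector after $m$ deletions. For a real sequence $g$ and a horizon $T\in(0,\infty]$, put

$$\mathbf K_g(\mathbf x)=\sum_{0\le m<R(T)}g(m)\,\mathbf u_m\mathbf u_m^\top .\tag{5}$$

The estimator applies this procedure to the observed vector:

$$\mathbf Y=\mathcal D\big(\mathbf K_g(\mathbf z)\big).\tag{6}$$

The choices of $L$, $g$ and $T$ are made in Section III.

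> **Algorithm 1** NSC with uncertain norms
>
> **Input:** the incomplete training sets, $\delta$, $\rho$, $k$ and $\mathbf y$.
>
> 1. Compute $\mathbf Y$ for every training sample by (4) or (6). If $\rho=1$, use $\mathcal D(\mathbf z\mathbf z^\top)$.
> 2. Average these matrices within class $i$ to obtain $\hat{\mathbf S}_i$.
> 3. Let $\hat{\mathbf P}_i$ project onto the $k$ leading eigenvectors of $\hat{\mathbf S}_i$.
> 4. Return the class minimizing $\|(\mathbf I-\hat{\mathbf P}_i)\mathbf y\|$.

## III. Theoretical Analysis

We first bound the bias and variance of the estimators. We then construct training sets that look alike after erasure, and finally match the two kinds of bounds.

### A. Accuracy of the estimators

*Lemma 1:* Suppose that, for every sample $\mathbf x$ obeying the norm constraint,

$$\|\mathbb E\mathbf Y-\mathbf U(\mathbf x)\|\le\beta,\qquad\mathbb E\|\mathbf Y\|^2\le V^2,\qquad\mathbb E\|\mathbf Y\|_F^2\le W^2.$$

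Then, for any rank $k$ and any class with eigengap at least $\alpha>0$,

$$\mathbb E\|\hat{\mathbf P}-\mathbf P\|\le\frac C{\alpha^2}\Big(\beta+\frac V{\sqrt n}+\frac{W^2}n\Big).\tag{7}$$

Consequently, $\varepsilon^*\le C(\beta+V/\sqrt n+W^2/n)$ and $\varepsilon^*\le C(\beta+W/\sqrt n)$.

*Proof:* Put $\mathbf E=\hat{\mathbf S}-\mathbf S$. Independence gives $\mathbb E\|\mathbf E\mathbf v\|^2\le\beta^2+V^2/n$ for each fixed unit vector $\mathbf v$. It also gives $\mathbb E\|\mathbf E\|^2\le2\beta^2+2W^2/n$.

We use the Davis–Kahan argument. If $\|\mathbf E\|\le\alpha/2$, then $\lambda_{k+1}(\hat{\mathbf S})\le\lambda_k(\mathbf S)-\alpha/2$. An eigenvector $\mathbf v$ of $\mathbf S$ with eigenvalue $\lambda\ge\lambda_k(\mathbf S)$ satisfies $(\mathbf I-\hat{\mathbf P})\mathbf E\mathbf v=(\hat{\mathbf S}-\lambda\mathbf I)(\mathbf I-\hat{\mathbf P})\mathbf v$. Summing over the $k$ leading eigenvectors yields

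$$\|\hat{\mathbf P}-\mathbf P\|_F^2=2\|(\mathbf I-\hat{\mathbf P})\mathbf P\|_F^2\le8\alpha^{-2}\|\mathbf E\mathbf P\|_F^2.\tag{8}$$

The complementary event has probability at most $4\alpha^{-2}\mathbb E\|\mathbf E\|^2$, and $\|\hat{\mathbf P}-\mathbf P\|\le1$ always. Since $k\alpha\le\operatorname{tr}\mathbf S=1$ and we may assume $\beta\le1$, (7) follows.

Each residual changes by at most $\|\hat{\mathbf P}_i-\mathbf P_i\|$, so Markov's inequality gives the first bound on $\varepsilon^*$. The second follows by taking $V=W$ and using $\varepsilon^*\le1$. ∎

*Lemma 2:* For the polynomial estimator, one may take $\beta=2q^{L-1}$ and $W=6^{L-1}\delta^{-L/2}$. For $\rho=1$ and $\mathbf Y=\mathcal D(\mathbf z\mathbf z^\top)$, one may take $\beta=0$ and $W=1/\delta$.

*Proof:* Let $s=\|\mathbf x\|^2$ and $t_0=(\rho^2+1)/(\rho^2-1)=(q+q^{-1})/2$. By construction, $\mathbb E\mathbf Y=(1-Q(s))\mathbf U(\mathbf x)$. On $[1,\rho^2]$ we have $|Q|\le1/\mathcal T_{L-1}(t_0)\le2q^{L-1}$.

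For a set $I$ of at most $L$ coordinates, the variable $\delta^{-|I|}\mathbf 1\{I\text{ is observed}\}$ has $L^2$ norm at most $\delta^{-L/2}$. Applying Minkowski's inequality to each entry of (4) gives

$$\big(\mathbb E\|\mathbf Y\|_F^2\big)^{1/2}\le\delta^{-L/2}\sum_j|p_j|s^{j+1}\le\delta^{-L/2}Q(-\rho^2).$$

The last step holds because the roots of $Q$ are positive, so its coefficients alternate in sign. Since $t^m\le\mathcal T_m(t)\le(2t)^m$ for $t\ge1$, we have $Q(-\rho^2)\le\mathcal T_{L-1}(3t_0)/\mathcal T_{L-1}(t_0)\le6^{L-1}$. For $\rho=1$, use the first inequality in the display with $L=2$ and $p_0=s=1$. ∎

The next lemma reduces the bias of the peeling estimator to a question about scalar sequences.

*Lemma 3:* For any sequence $g$, let $b(m)=\mathbb E\,g(\mathrm{Bin}(m,\delta))$. Then, for every $\mathbf x$ and every horizon $T$,

$$\mathbb E\,\mathcal D\big(\mathbf K_g(\mathbf z)\big)=\mathbb E\,\mathbf K_b(\mathbf x).$$

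*Proof:* At time $t$, a deletion occurs at rate $\|\mathbf x(t)\|^2$ and adds $b(R(t))\,\mathbf U(\mathbf x(t))$ to $\mathbf K_b(\mathbf x)$. The rate cancels the normalization, so

$$\mathbb E\,\mathbf K_b(\mathbf x)=\int_0^T\mathbb E\big[b(R(t))\,\mathbf x(t)\mathbf x(t)^\top\big]\,dt.\tag{9}$$

The integral converges absolutely, since there are finitely many states and the probability of each nonzero state decays exponentially.

Run the process for $\mathbf z$ with the same clocks on the observed coordinates, and let $J(t)$ count its deletions. Condition on the clocks. Then $J(t)\sim\mathrm{Bin}(R(t),\delta)$ depends only on the erasures among deleted coordinates, while $\mathbf z(t)$ depends only on the other erasures. Hence

$$\mathbb E\big[g(J(t))\,\mathcal D(\mathbf z(t)\mathbf z(t)^\top)\mid\text{clocks}\big]=b(R(t))\,\mathbf x(t)\mathbf x(t)^\top.$$

Integrate over $t$, and apply (9) to both $(\mathbf z,g)$ and $(\mathbf x,b)$. ∎

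The sum (5) may have $M$ terms, but cancellation removes the dependence on $M$.

*Lemma 4:* For every real sequence $G$ and every realization of the clocks,

$$\|\mathbf K_{\nabla G}(\mathbf x)\|\le4\|G\|_\infty,\qquad\|\mathbf K_{\nabla G}(\mathbf x)\|_F\le4\|G\|_2.$$

*Proof:* Assume $N=R(T)\ge1$, and put $\mathbf U_m=\mathbf u_m\mathbf u_m^\top$. Summation by parts gives

$$\mathbf K_{\nabla G}=G(0)\mathbf U_0-G(N)\mathbf U_{N-1}+\sum_{m=1}^{N-1}G(m)(\mathbf U_m-\mathbf U_{m-1}).$$

Let $\mathbf e_{(m)}$ be the basis vector of the $m$th deleted coordinate. The plane with orthonormal basis $\mathbf e_{(m)},\mathbf u_m$ contains $\mathbf u_{m-1}$. Let $\mathbf v_m$ be a unit vector in that plane orthogonal to $\mathbf u_{m-1}$. Then

$$\mathbf U_m-\mathbf U_{m-1}=\mathbf v_m\mathbf v_m^\top-\mathbf e_{(m)}\mathbf e_{(m)}^\top.$$

The $\mathbf v_m$ are orthonormal, as in the classical Helmert basis. Indeed, for $l>m$, the vector $\mathbf v_l$ is orthogonal to $\mathbf u_{l-1}$ and vanishes outside its support. On that support, $\mathbf v_m$ is a multiple of $\mathbf u_{l-1}$.

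Thus $\mathbf K_{\nabla G}$ is a sum of four matrices, each with spectral norm at most $\|G\|_\infty$ and Frobenius norm at most $\|G\|_2$. ∎

*Lemma 5:* Let $\delta<1/2$ and $a\ge1$. There are real sequences $G,B$ such that $g=\nabla G$ satisfies

$$b(m)=\mathbb E\,g(\mathrm{Bin}(m,\delta))=\mathbf 1\{m=0\}+\nabla B(m),$$

and the following bounds hold.

1. $\|G\|_2\le4\delta^3(1-2\delta)^{-2}e^{a/(2\delta)-a}$.
2. If $\delta\le1/4$, then $\|B\|_\infty\le Ce^{-a/2}$, and $|g(j)|\le e^{a\sigma}\big(1+\frac1{\delta\sigma}\big)^j$ for every $\sigma\ge2$.
3. $\|B\|_\infty\le C_\delta a^{-1/2}e^{-a/2}$ and $\|G\|_\infty\le C_\delta a^{-1/2}e^{a/(2\delta)-a}$.

*Proof:* The function

$$F(\zeta)=e^{a(\zeta-1)}\frac{(2\zeta-1)(1-2\delta\zeta)}{(1-2\delta)\,\zeta^3(\zeta-1)}$$

has residue $1$ at $\zeta=1$ and decays as $|\zeta|^{-2}$ in vertical strips. Integrating upward, define

$$G(j)=\frac\delta{2\pi i}\int_{\Re\zeta=\frac1{2\delta}}\Big(1-\frac1{\delta\zeta}\Big)^jF(\zeta)\,d\zeta,\qquad B(m)=\frac1{2\pi i}\int_{\Re\zeta=\frac12}\Big(1-\frac1\zeta\Big)^mF(\zeta)\,d\zeta.$$

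Both are real by conjugate symmetry. With $w=1-1/(\delta\zeta)$, we have $g(j)=\frac1{2\pi i}\int w^jF\,d\zeta/\zeta$ along the first line. Also, $\mathbb E\,w^{\mathrm{Bin}(m,\delta)}=(1-1/\zeta)^m$. Moving the contour for $b(m)$ to $\Re\zeta=1/2$ collects the residue $\mathbf 1\{m=0\}$ and proves the identity.

For part 1, the first line is the circle $|w|=1$, and $d\zeta=\delta\zeta^2dw$. So the $G(j)$ are, up to sign, Fourier coefficients of $\delta^2\zeta^2F$. On this circle, $|2-1/\zeta|\le2$, $|1/\zeta-2\delta|\le2\delta$ and $|1-1/\zeta|\ge1-2\delta$. Bessel's inequality gives the bound.

For part 2, we have $|F|\le10e^{-a/2}|\zeta|^{-2}$ on $\Re\zeta=1/2$, which bounds $B$. To bound $g(j)$, move its contour to $\Re\zeta=\sigma$. There $|w|\le1+1/(\delta\sigma)$ and $|F/\zeta|\le8e^{a\sigma}|\zeta|^{-3}$.

For part 3, parametrize the two lines by $\zeta=(1+iy)/(2\delta)$ and $\zeta=(1+iy)/2$. After extracting the factors $e^{a/(2\delta)-a}$ and $e^{-a/2}$, each integral has the form

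$$\int_{\mathbb R}e^{i\phi(y)}\chi(y)\,dy,\qquad\phi(y)=\lambda y-s\arctan y,\qquad\lambda\ge a/2,\quad s\ge0.$$

The amplitude $\chi$ is rational, has no real poles, and vanishes at $0$. It satisfies $|\chi|+|y\chi'|\le C_\delta\min(|y|,y^{-2})$.

Van der Corput's lemma [17, Ch. VIII, §1.2] bounds the integral over an interval by $C\mu^{-1/r}(\sup|\chi|+\int|\chi'|)$ when $|\phi^{(r)}|\ge\mu$ there. It requires either $r=2$, or $r=1$ with $\phi'$ monotone. Apply it on each interval $\pm[2^l,2^{l+1}]$, $l\in\mathbb Z$. If $s\le\lambda/2$, then $\phi'\ge\lambda/2$ and $\phi'$ is monotone on the interval. Otherwise $|\phi''|\ge c\lambda\min(2^l,2^{-3l})$. In both cases the interval contributes at most $C_\delta a^{-1/2}2^{-|l|/2}$, and these bounds are summable. ∎

Since $\mathbf u_0\mathbf u_0^\top=\mathbf U(\mathbf x)$ and $\Pr[R(T)=0]=e^{-T\|\mathbf x\|^2}$, Lemmas 3 and 4 show that these weights give

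$$\|\mathbb E\mathbf Y-\mathbf U(\mathbf x)\|\le e^{-T\|\mathbf x\|^2}+4\|B\|_\infty,\qquad\|\mathbf Y\|\le\frac{8\|G\|_\infty}{\delta^2},\qquad\|\mathbf Y\|_F\le\frac{4\|G\|_2}{\delta^2}.\tag{10}$$

### B. Training sets that look alike after erasure

We use Le Cam's method in the following form. Suppose two priors on instances give observations within total variation $1/4$. Suppose each prior gives, with probability at least $0.99$, an admissible instance of margin at least $\varepsilon$, with NSC label $1$ under one prior and $2$ under the other. Then $\varepsilon^*\ge\varepsilon$, because $2(0.99)(2/3)>1+1/4$.

We also need a binomial estimate. By unimodality and the standard bound on the largest binomial probability,

$$\mathrm{TV}\big(\mathrm{Bin}(N,p),\mathrm{Bin}(N+1,p)\big)=p\max_j\Pr[\mathrm{Bin}(N,p)=j]\le C\sqrt{\frac p{(N+1)(1-p)}}.\tag{11}$$

The baseline bound hides a sign in two coordinates, a familiar construction in this subject (see [5]).

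*Lemma 6:* If $\delta\le1/2$, then $\varepsilon^*(n,\delta,1)\asymp\min\{1,1/(\delta\sqrt n)\}$. For each fixed $\delta<1$ and all large $n$, $\varepsilon^*(n,\delta,1)\ge c_\delta/\sqrt n$.

*Proof:* The upper bound follows from Lemmas 1 and 2.

For the lower bound, let class 1 have columns $\pm(\cos\frac\pi{12},\sigma_j\sin\frac\pi{12})$ with independent uniform outer signs. Exactly $N$ of the signs $\sigma_j$ are positive, in uniformly random positions. The eigengap is at least $\sqrt3/2$, and the angle $\vartheta$ of the leading eigenvector satisfies $\tan2\vartheta=(2N/n-1)/\sqrt3$.

Take $\mathbf y=(1,1)/\sqrt2$. The choices $N=\lfloor n/2\rfloor$ and $N=\lfloor n/2\rfloor+t$ give residuals differing by at least $ct/n$. Let class 2 repeat one unit vector whose residual is their midpoint.

The numbers of fully observed columns with $\sigma_j=1$ and with $\sigma_j=-1$ form a sufficient statistic. They are independent binomials with success probability $\delta^2$. For $t\le n/4$, (11) bounds the total variation by $Ct\delta/\sqrt{n(1-\delta^2)}$. Choose $t=\lfloor c\min\{n,\sqrt{n(1-\delta^2)}/\delta\}\rfloor$. If this is zero and $\delta\le1/2$, use $t=1$, for which the total variation is at most $\delta^2\le1/4$. ∎

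The remaining bounds hide information in extra coordinates that affect the decision through the norm. A *pair* consists of two finitely supported laws $\pi_0,\pi_1$ of a vector $\boldsymbol\omega\in\mathbb R^d$. It *fits* $\rho$ if $\|\boldsymbol\omega\|^2\le\rho^2-1$ under both laws. Its *separation* is

$$\Delta=\eta_0-\eta_1,\qquad\eta_i=\mathbb E_{\pi_i}\frac1{1+\|\boldsymbol\omega\|^2}.$$

Let $\tilde\pi_i$ be the law of the observed positions and values of $\boldsymbol\omega$.

*Lemma 7:* Let $\delta\le1/2$. If a pair fits $\rho$ and $n\delta^2\mathrm H^2(\tilde\pi_0,\tilde\pi_1)\le1/2$, then $\varepsilon^*(n,\delta,\rho)\ge c\Delta$. Instances of dimension $d+2$ suffice.

*Proof:* We may assume $\Delta>0$. By Lemma 6, we may also assume $n\ge C_0/\Delta^2$ for a large universal $C_0$. Let every column of class 2 be $\mathbf e_1$, and let $\mathbf y=(\mathbf e_1+\mathbf e_2)/\sqrt2$.

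Under hypothesis $s\in\{-1,1\}$, draw the columns of class 1 independently. With probability $7/8$ a column is $\mathbf e_1$. Otherwise it is

$$\big(\sigma'/\sqrt2,\ \sigma\sigma'/\sqrt2,\ \sigma''\boldsymbol\omega\big).$$

Here the three signs are independent and uniform. The vector $\boldsymbol\omega$ has law $\pi_0$ if $\sigma=s$ and law $\pi_1$ otherwise.

The matrix $\mathbb E\mathbf S_1$ is block diagonal. Its first block is

$$\begin{pmatrix}7/8&s\Delta/32\\s\Delta/32&0\end{pmatrix}+\frac{\eta_0+\eta_1}{32}\mathbf I,$$

and its second block has norm at most $1/8$. Its eigengap is therefore at least $3/4$. Its leading eigenvector has angle $s\vartheta$, where $\tan2\vartheta=\Delta/14$. The corresponding residual $\sin(\pi/4-s\vartheta)$ differs from $r_2=\sin(\pi/4)$ by at least $\Delta/50$, on a side determined by $s$.

With probability at least $0.99$, we have $\|\mathbf S_1-\mathbb E\mathbf S_1\|_F\le10/\sqrt n$. By (8), the instance is then admissible and retains its label with margin at least $\Delta/100$.

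The hypotheses give the same conditional law unless a column is of the second type and both of its first two entries are observed. This event has probability $\delta^2/8$. On it, revealing the three signs leaves the problem of distinguishing $\tilde\pi_0$ from $\tilde\pi_1$. The squared Hellinger distance between the full observations is thus at most $n\delta^2\mathrm H^2(\tilde\pi_0,\tilde\pi_1)/8\le1/16$. ∎

Our first pair comes from Chebyshev's best polynomial approximation of $1/s$.

*Lemma 8:* Let $1<\rho<\infty$, and let $h\ge1$ and $d>(h+\rho)^2$ be integers. There is a pair of permutation-invariant laws on $\mathbb R^d$ that fits $\rho$ and satisfies

$$\Delta\ge q^h\cos\frac{\pi(h+\rho)}{2\sqrt d},\qquad\mathrm{TV}(\tilde\pi_0,\tilde\pi_1)\le\binom dh\delta^h.$$

*Proof:* For $\varphi\in[0,\pi]$, put

$$s=\tfrac{(\rho+1)^2}4|1-qe^{i\varphi}|^2=1+(\rho^2-1)\sin^2\tfrac\varphi2,\qquad e^{i\Phi(\varphi)}=e^{i(h-1)\varphi}\frac{e^{i\varphi}-q}{1-qe^{i\varphi}}.$$

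The continuous phase $\Phi$ increases from $0$ to $h\pi$, and $\Phi'=h-1+(1-q^2)/|1-qe^{i\varphi}|^2\le h+\rho$. Moreover,

$$s\cos\Phi=\tfrac{(\rho+1)^2}4\big[\cos h\varphi-2q\cos(h-1)\varphi+q^2\cos(h-2)\varphi\big].$$

The right side is a polynomial in $s$ of degree at most $h$. To evaluate it at $s=0$, replace $\cos j\varphi$ by $(q^j+q^{-j})/2$. The value is $\kappa=2\rho^2(\rho+1)^{-2}q^{-h}\le2q^{-h}$. Hence $\cos\Phi-\kappa/s$ is a polynomial in $s$ of degree less than $h$.

Consider the grid $s=1+(\rho^2-1)m/d$, $0\le m\le d$. Consecutive grid angles satisfy $1/d=\sin\frac{\varphi'+\varphi}2\sin\frac{\varphi'-\varphi}2\ge\sin^2\frac{\varphi'-\varphi}2$, so they differ by at most $\pi/\sqrt d$. We can therefore choose grid points $s_0<\dots<s_h$ whose phases $\Phi_j$ satisfy $|\Phi_j-j\pi|\le\pi(h+\rho)/(2\sqrt d)<\pi/2$.

Let $\nu_j$ be proportional to $(-1)^j/\prod_{l\ne j}|s_j-s_l|$, with $\nu_0>0$ and $\sum|\nu_j|=2$. These divided-difference weights annihilate all polynomials of degree less than $h$. Their positive and negative parts are thus probability vectors, and

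$$\sum_j\frac{\nu_j}{s_j}=\frac1\kappa\sum_j\nu_j\cos\Phi_j\ge q^h\cos\frac{\pi(h+\rho)}{2\sqrt d}.$$

Draw a grid index $m$ from the positive part for $\pi_0$ and from the negative part for $\pi_1$. Set $m$ uniformly chosen coordinates equal to $\sqrt{(\rho^2-1)/d}$ and the others to zero. The probability of any pattern on fewer than $h$ coordinates is a polynomial in $m$ of degree less than $h$. So the observations have the same law unless at least $h$ coordinates are observed, which has probability at most $\binom dh\delta^h$. ∎

In particular, take $\rho=400h$ and $d=Ah^2$, where $A=8020^2$. Then $q^h\ge0.995$ and the cosine is $\cos(\pi/40)$, so

$$\eta_0\ge0.99,\qquad\eta_1\le0.01,\qquad\mathrm{TV}(\tilde\pi_0,\tilde\pi_1)\le(eAh\delta)^h.\tag{12}$$

The next lemma makes a pair harder to distinguish without enlarging its norms.

*Lemma 9:* Suppose a pair fits $\rho$, has $\mathrm{TV}(\tilde\pi_0,\tilde\pi_1)\le v$, and satisfies

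$$\Psi(u):=\tfrac12\big(\mathbb E_{\pi_0}-\mathbb E_{\pi_1}\big)e^{-u\|\boldsymbol\omega\|^2}\ge\psi>0\quad\text{for }1\le u\le2.$$

If $\delta\le1/2$ and $\ell\ge2$ is even, then $\varepsilon^*(n,\delta,\rho)\ge c(\psi/e)^\ell$ for every $n\le v^{-\ell}$.

*Proof:* Choose $\ell$ binary labels uniformly, conditional on their sum being even for the first new law and odd for the second. Draw independent vectors from the corresponding $\pi_i$, concatenate them, and divide by $\sqrt\ell$. The new pair fits $\rho$.

Up to this rescaling, half the difference of the new laws is $((\pi_0-\pi_1)/2)^{\otimes\ell}$. Erasure acts independently on the blocks, so the new total variation is at most $v^\ell$. Since $1/(1+x)=\int_0^\infty e^{-t(1+x)}dt$ and $\ell$ is even, the new separation is

$$2\int_0^\infty e^{-t}\Psi(t/\ell)^\ell\,dt\ge2(e^{-\ell}-e^{-2\ell})\psi^\ell\ge(\psi/e)^\ell.$$

Apply Lemma 7. ∎

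*Lemma 10:* For $\delta<1/2$ and $a\ge2$, there is a pair with

$$\Delta\ge ca^{-1/2}e^{-a/2},\qquad\mathrm H^2(\tilde\pi_0,\tilde\pi_1)\le C_\delta e^{-a(1-\delta)/\delta}.$$

*Proof:* Put $\theta=1-1/a$ and

$$f(w)=\frac{e^{a/2}}{6\sqrt a}(1-w)\exp\Big(-\frac a{1-\theta w}\Big)=\sum_{m\ge0}f_mw^m.$$

On $|w|<1/\theta$ we have $\Re\frac1{1-\theta w}\ge\frac12$, so $|f|\le1/(2\sqrt a)$. Parseval's identity gives $\sum f_m^2\theta^{-2m}\le1/(4a)$. Cauchy–Schwarz then gives $\sum|f_m|\le1/2$. Also, $\sum f_m=f(1)=0$.

Binomial thinning, $m\mapsto\mathrm{Bin}(m,\delta)$, changes the generating function to $\tilde f(w)=f(1-\delta+\delta w)$. For $|w|<1/\theta$, the point $\xi=\theta(1-\delta+\delta w)$ lies in the disk with center $\theta(1-\delta)$ and radius $\delta$. On this disk,

$$\Re\frac1{1-\xi}\ge\frac1{2\delta+(1-\delta)/a}\ge\frac1{2\delta}-\frac1{4\delta^2a}.$$

A second use of Parseval's identity gives $\sum\tilde f_j^2\theta^{-2j}\le C_\delta a^{-1}e^{-a(1-\delta)/\delta}$.

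Let $\lambda$ be the geometric law on $\{0,1,\dots\}$ with mean $\theta^2/(\delta(1-\theta^2))$. Its thinning has probabilities $(1-\theta^2)\theta^{2j}$. Let $f^\pm$ be the positive and negative parts of $(f_m)$, which have a common mass $t\le1/4$. Define $\mu_0=(1-t)\lambda+f^+$ and $\mu_1=(1-t)\lambda+f^-$. Their thinnings have squared Hellinger distance at most

$$\frac43\sum_j\frac{\tilde f_j^2}{(1-\theta^2)\theta^{2j}}\le C_\delta e^{-a(1-\delta)/\delta}.\tag{13}$$

To obtain $\pi_i$, draw $m$ from $\mu_i$ and replace it by $\min(m,m_0)$. Set $m$ uniformly chosen coordinates out of $d$ equal to a number $N$, and set the rest to zero. The counts of observed nonzero and zero entries are sufficient. Given $m$, they are independent with laws $\mathrm{Bin}(m,\delta)$ and $\mathrm{Bin}(d-m,\delta)$.

By (11), replacing the second count by $\mathrm{Bin}(d,\delta)$ has vanishing total variation cost as $d\to\infty$, uniformly in $m\le m_0$. Taking first $m_0$ and then $d$ large therefore preserves (13) up to a factor of two. Finally, as $N\to\infty$, the separation tends to $f_0=e^{-a/2}/(6\sqrt a)$. ∎

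### C. Matching the bounds

*Theorem 1:* Let $1<\rho<\infty$, $\delta\le1/2$, and let $L\ge2$ be an integer. Then

$$\varepsilon^*(n,\delta,\rho)\le C\Big(q^{L-1}+\frac{6^L}{\sqrt{n\delta^L}}\Big).$$

Put $d=\lceil3(L+\rho)^2\rceil$. If $n\delta^{L+1}\le d^{1-L}/4$, then, already in dimension $d+2$,

$$\varepsilon^*(n,\delta,\rho)\ge c\,q^{L-1}.$$

In particular, fix $\rho$ and a non-integer $\gamma>2$. For all sufficiently large $n$,

$$\varepsilon^*(n,n^{-1/\gamma},\rho)\asymp\Big(\frac{\rho-1}{\rho+1}\Big)^{\lfloor\gamma\rfloor-1}.\tag{14}$$

*Proof:* Lemmas 1 and 2 give the upper bound. Lemma 8 with $h=L-1$ gives a pair with $\Delta\ge q^{L-1}/2$ and $\mathrm H^2\le2(d\delta)^{L-1}$. Lemma 7 then gives the lower bound. For (14), take $L=\lfloor\gamma\rfloor$, so that $n\delta^L\to\infty$ and $n\delta^{L+1}\to0$. ∎

The dimension of the hard instances in (14) does not grow with $n$. Thus no factor depending on $M$ can restore the rate of [3].

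To treat all parameters together, define

$$\Lambda(\rho,\delta)=1+\frac{\log\big(1+\frac1{\rho\delta}\big)}{\log\frac{\rho+1}{\rho-1}},$$

with the limiting values $\Lambda(1,\delta)=1$ and $\Lambda(\infty,\delta)=1+1/(2\delta)$.

*Theorem 2:* There are universal $c,C,\varepsilon_0>0$ with the following property. For $1\le\rho\le\infty$, $\delta\le1/4$ and $0<\varepsilon\le\varepsilon_0$, put

$$\Gamma=\log\frac1\delta+\Lambda(\rho,\delta)\log\frac1\varepsilon.$$

Then $\varepsilon^*(n,\delta,\rho)\le\varepsilon$ if $\log n\ge C\Gamma$, and $\varepsilon^*(n,\delta,\rho)>\varepsilon$ if $\log n\le c\Gamma$.

*Proof:* For $\rho\ge2$, we have $\Lambda\asymp\rho\log(1+1/(\rho\delta))$. The latter expression increases to $1/\delta$ as $\rho\to\infty$ and is at least $\log(1/\delta)$.

*Upper bound.* By Lemma 1, it suffices to achieve $\beta\le c\varepsilon$ with $\log W\le C\Gamma$.

If $\rho=1$, Lemma 2 does this directly. If $1<\rho\le2$, use Lemma 2 with $L=1+\lceil\log(C/\varepsilon)/\log(1/q)\rceil$, and note that $\log(1+1/(\rho\delta))\asymp\log(1/\delta)$.

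For $\rho>2$, use the weights of Lemma 5 with $a=2\log(C/\varepsilon)$. If $\rho>1/\delta$, take $T=\infty$. Then (10) gives $\beta\le Ce^{-a/2}$ and $W\le Ce^{a/(2\delta)}$. This suffices because $\Lambda\asymp1/\delta$.

If $2<\rho\le1/\delta$, take $T=a$ and set $g(j)$ to zero for $j\ge J=\lceil8a\rho\rceil$. Put $\tau=1+1/(\rho\delta)$, so that $e\tau\delta\le6/\rho$. By part 2 of Lemma 5 with $\sigma=\rho$, the truncation changes $b(m)$ by at most

$$e^{a\rho-J}\,\mathbb E(e\tau)^{\mathrm{Bin}(m,\delta)}\le e^{a\rho-J}(1+6/\rho)^m.$$

Independence of the clocks gives $\mathbb E(1+6/\rho)^{R(a)}\le\exp(6a\|\mathbf x\|^2/\rho)\le e^{6a\rho}$. By Lemma 3 and a geometric sum, the additional bias is at most $\rho e^{7a\rho-J}\le e^{-a}$. Together with (10) and $\|\mathbf x\|\ge1$, this gives $\beta\le Ce^{-a/2}$. Finally, since $\tau\ge2$,

$$W\le\delta^{-2}Je^{a\rho}\tau^J\le e^{Ca\Lambda}.$$

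*Lower bound.* For small $\varepsilon_0$, Lemma 6 gives $\varepsilon^*>\varepsilon$ for every $n\le N_1=1/(\varepsilon\delta^2)$. This settles the case $\rho=1$. It also settles the case $\rho>400$, $\delta>1/(e^2A)$, in which $\Lambda\le C$.

In the remaining cases we apply Lemma 9. Let $\ell\ge0$ be the largest even integer with $c(\psi/e)^\ell>\varepsilon$. Then

$$\varepsilon^*>\varepsilon\ \text{ for all }n\le\max\{N_1,v^{-\ell}\},\qquad\ell+2\ge\frac{\log(c/\varepsilon)}{\log(e/\psi)}.\tag{15}$$

If $1<\rho\le400$, use the point masses at $0$ and $\sqrt{\rho^2-1}$ on the real line. Here $v=\delta$, and we may take $\psi=q/2$ because $1-e^{-(\rho^2-1)}\ge1-\rho^{-2}\ge q$. Also, $\log(2e/q)\le C\log(1/q)$. Therefore

$$\log N_1+\ell\log(1/v)=\log(1/\varepsilon)+(\ell+2)\log(1/\delta)\ge c\Gamma.$$

If $\rho>400$ and $\delta\le1/(e^2A)$, use the pair (12) with $h=\lfloor\min\{\rho/400,\,1/(e^2A\delta)\}\rfloor$. For $x\ge0$ and $1\le u\le2$, we have $\frac3{1+x}-2\le e^{-ux}\le\frac1{1+x}$. Thus we may take $\psi=0.48$, which gives $\ell\ge c\log(1/\varepsilon)$. Considering the two terms in the minimum separately gives

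$$\log(1/v)=h\log\frac1{eAh\delta}\ge c\rho\log\Big(1+\frac1{\rho\delta}\Big)\ge c\Lambda.$$

Now (15) completes the proof. ∎

For example, when $\rho=2$, the required training size is $\exp(\Theta(\log\frac1\delta\log\frac1\varepsilon))$. The table in Section I follows from Lemma 6 for $\rho=1$ and from Theorem 2 for $\rho>1$.

*Theorem 3:* Fix $0<\delta<1$. For all sufficiently large $n$, the resolution $\varepsilon^*(n,\delta,\infty)$ lies between $c_\delta$ and $C_\delta$ times

$$\begin{cases}n^{-1/2},&\delta\ge1/2,\\[2pt] n^{-\frac{\delta}{2(1-\delta)}}(\log n)^{-1/2},&\delta<1/2.\end{cases}$$

*Proof:* Suppose first that $\delta<1/2$. Use Lemma 5 with $a=\frac\delta{1-\delta}\log n$ and $T=\infty$. By (10),

$$\beta+V/\sqrt n\le C_\delta a^{-1/2}e^{-a/2},\qquad W^2/n\le C_\delta e^{-a}.$$

Lemma 1 gives the upper bound. For the lower bound, take $a=\frac\delta{1-\delta}\log(C_\delta n)$ in Lemma 10, so that $\mathrm H^2\le1/n$, and apply Lemma 7.

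For $\delta\ge1/2$, the lower bound follows from Lemma 6. For the upper bound, erase further entries independently to reach $\delta=1/2$. Put $t=n^{-1/2}$, and take $T=\infty$ and $g(j)=(t-1)^j$. Then $b(m)=(t/2)^m$, so Lemma 3 gives $\beta\le t$. Moreover, $g=\nabla G$ with $G(j)=(t-1)^j/(2-t)$. Since $\|G\|_\infty\le1$ and $\|G\|_2^2\le\sqrt n$, Lemma 4 gives $V\le C$ and $W^2\le C\sqrt n$. Apply Lemma 1. ∎

By (7), all the upper bounds on the margin extend to any rank $k$ and eigengap $\alpha$, at the cost of a factor $C/\alpha^2$.

## IV. An Example with True Labels

So far the goal has been to agree with the NSC. One might hope to classify well by abandoning normalization and using another rule. The following example shows that this can also be impossible. Training samples are drawn independently from their class distributions. The test sample is complete and equally likely to come from either class.

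*Theorem 4:* For every sufficiently small $\delta$, there are an integer $k\le\delta^{-2}$ and two distributions on $\mathbb R^{2k}$, with norms in $[1,1/\delta]$, that have the following properties.

1. If the training samples are normalized before erasure, the rank-$k$ classifier of [3] has error at most $0.05$ whenever $n\ge C\delta^{-6}$.
2. If they are erased without normalization, every classifier has error at least $1/2-ne^{-c/\delta}$ under one of the two assignments of labels to the distributions.

*Proof:* Use the pair (12) with $h=\lfloor1/(e^2A\delta)\rfloor$, and put $k=Ah^2$. For $i=0,1$, draw $\boldsymbol\omega\sim\pi_i$ and give its coordinates independent uniform signs. Independently draw a uniform standard basis vector $\mathbf e\in\mathbb R^k$, and let $\mathbf x=(\mathbf e,\boldsymbol\omega)$. By symmetry,

$$\mathbb E\,\mathbf U(\mathbf x)=\frac1k\begin{pmatrix}\eta_i\mathbf I_k&\mathbf 0\\\mathbf 0&(1-\eta_i)\mathbf I_k\end{pmatrix}.$$

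The two principal subspaces are the two coordinate blocks, and both eigengaps are at least $0.98/k$. The two squared residuals of a normalized test sample sum to one. The squared residual to its own class has mean at most $0.01$, so it is below $0.4$ with probability at least $0.975$.

If the samples are normalized before erasure, Lemma 2 shows that the debiased average estimates $\mathbb E\,\mathbf U(\mathbf x)$ with mean squared Frobenius error at most $1/(n\delta^2)$. For $n\ge Ck^2/\delta^2$, (8) and Markov's inequality place both estimated projections within $0.1$ of their targets with probability at least $0.975$. Each squared residual then changes by at most $0.1$. This proves part 1.

Without normalization, (12) shows that the erased samples of the two classes are within total variation $e^{-h}$. Exchanging the labels therefore changes the law of the training data by at most $2ne^{-h}$, while it reverses the correct answer. The two error probabilities sum to at least $1-2ne^{-h}$, which proves part 2. ∎

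## V. Conclusions

Under the unit-norm assumption, the training rate of [3] is optimal up to its logarithmic factor. That assumption carries information that no algorithm can cheaply replace. In the worst case, any fixed uncertainty in the norms prevents a vanishing resolution at polynomially small $\delta$. With no information on the norms, the training size must grow exponentially in $1/\delta$, although the peeling estimator retains the root-$n$ rate whenever $\delta\ge1/2$.

For fixed finite $\rho>1$ and fixed $\delta\le1/4$, Theorem 2 determines the exponent of $n$ only up to a constant factor, and its exact value remains open. Our lower bounds also leave room for faster rates when samples are so diffuse that their norms can be estimated from the observed entries.
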